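# Testing Bayesian Networks via Fingerprints and Paths

Claude

*Autonomous unpublished manuscript*

**Abstract.** A stream of tuples in $[k]^n$ determines an empirical distribution, which may or may not factorize according to a given Bayesian network of maximum in-degree $d$. McGregor and Vu [9] proved that the space complexity of deciding this is $\tilde\Theta(nk^d)$. We give simpler proofs of both halves of their theorem:

1. The upper bound follows from one application of the Schwartz–Zippel lemma. It needs no norm sketch, variance bound, repetition or union bound, and the error is one-sided.
2. The constant-pass lower bound follows from a reduction on a path, in which each element of a disjointness instance becomes one explicit tuple.

## 1 Introduction

Let $(X_1,\ldots,X_n)$ be a uniformly random element of a stream of $m\ge1$ tuples from $[k]^n$, where $k\ge 2$, and let $\mathcal P$ be its distribution. A Bayesian network is a directed acyclic graph $G$ on these variables. Writing $\mathrm{Pa}(X_i)$ for the parents of $X_i$, and $x_{\mathrm{Pa}(X_i)}$ for the corresponding entries of a tuple $x$, set

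$$g_i(x)=\mathbb P\big(X_i=x_i \mid \mathrm{Pa}(X_i)=x_{\mathrm{Pa}(X_i)}\big),\qquad \mathcal P_G(x)=\prod_{i=1}^n g_i(x),\qquad \mathcal E_p(G)=\|\mathcal P-\mathcal P_G\|_p .$$

The testing problem is to decide whether $\mathcal E_p(G)=0$. The answer is the same for every $p$.

For the graph without edges, estimating $\mathcal E_p(G)$ is the independence problem studied by Indyk and McGregor [4] and Braverman et al. [2, 3]. McGregor and Vu [9] took up general networks. Their main theorem gives a single-pass $\tilde O(nk^d)$-space test and a constant-pass $\Omega(nk^d)$ lower bound [9, Theorems 4 and 5]. Later streaming work on Bayesian networks treats other tasks, such as sketching the parameters [7] or tracking them across sites [14]. We know of no other proof of the theorem.

The algorithm in [9] tests one conditional independence for each node and each value of its parents. Each test runs the $\ell_2$ sketch of [2, 4], which rests on 4-wise independent signs and a variance bound. The tests are then amplified by medians and combined by a union bound. The lower bound in [9] embeds set disjointness in a balanced binary tree. Its samples are generated recursively by six rules, and the Markov property is checked separately for internal nodes and leaves.

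### 1.1 Our Results

We reprove both bounds. The results of [9] on approximation and log-likelihood are not treated here.

1. *Upper Bound.* Every network can be tested in one pass with $O((n-d)k^d\log(mnk/\delta))$ bits and one-sided error $\delta$ (Theorem 1). An exact test need not estimate a norm. Conditional independence is a polynomial identity, so it can be checked at one random point.
2. *Lower Bound.* For all $k\ge3$, $d\ge1$ and $n\ge d+2$, some network requires $\Omega((n-d)k^d)$ bits, even with a constant number of passes (Theorem 2). The network is a path with $d-1$ common parents. Padding a short block with one symbol on its left and another on its right does the work of the tree in [9].

We count nodes and values exactly, which is why $n-d$ appears. The lower bound is $\Omega(nk^d)$ whenever $n\ge 2d$. It also contains the bound proved in [9] for all values of their parameters, since their hard network has $4n+d-2$ nodes and range $3k$. In particular, their construction needs at least three values. As a supplement, Proposition 1 covers binary variables for $d\ge2$. Neither [9] nor this paper gives a lower bound for strictly binary variables with $d=1$.

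Several ingredients are borrowed. From [9] we keep the plan of one test per node and parent value, the use of disjointness with two samples witnessing a dependence, and the $d-1$ common parents. The covariance form of the statistic is from [4]. Fingerprinting is classical [6], and Shpilka and Volkovich [13] studied the link between identity testing and splitting a polynomial into factors on disjoint variables. Lemma 1 is the standard ordered Markov property [8, 10], which we prove for completeness.

Apart from Bertrand's postulate, the only results used without proof are the Schwartz–Zippel lemma and, as in [9], the communication complexity of disjointness.

### 1.2 Notation

The variables are numbered in topological order, so the parents of $X_i$ are among $X_{<i}=(X_1,\ldots,X_{i-1})$. We define $X_{\le i}$, $x_{<i}$ and $x_{\le i}$ similarly. We write $A\perp B\mid C$ if $A$ and $B$ are independent given each value of $C$ that has positive probability. Space is measured in bits, and $\tilde O$ hides factors polylogarithmic in $m$, $n$ and $k$.

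If the conditioning event in $g_i(x)$ has probability zero, we set $g_i(x)=1/k$. Using $0$ instead would give the same testing problem. Indeed, the convention is never invoked on the support of $\mathcal P$, and a nonnegative function of total mass at most $1$ that agrees with $\mathcal P$ on its support equals $\mathcal P$.

## 2 An Algorithm for Testing $\mathcal E_p(G)=0$

Both bounds use the following criterion.

**Lemma 1.** *$\mathcal E_p(G)=0$ iff $X_i\perp X_{<i}\mid \mathrm{Pa}(X_i)$ for every $i\in[n]$.*

*Proof.* Since $X_{<i}$ includes the parents of $X_i$, the $i$th condition says that

$$\mathbb P(X_{\le i}=x_{\le i})=\mathbb P(X_{<i}=x_{<i})\,g_i(x)\quad\text{for all }x. \tag{1}$$

Applying (1) for $i=n,\ldots,1$ gives $\mathcal P=\mathcal P_G$. Conversely, $g_j$ depends only on $x_{\le j}$ and sums to $1$ over $x_j$. So summing $\mathcal P=\mathcal P_G$ over $x_n,\ldots,x_{i+1}$ in turn gives $\mathbb P(X_{\le i}=x_{\le i})=\prod_{j\le i}g_j(x)$ for every $i$. This implies (1). ∎

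We use the Schwartz–Zippel lemma [12, 15] in the following form: *a nonzero polynomial of total degree at most $D$ over $\mathbb F_q$ vanishes at a uniformly random point with probability at most $D/q$.*

**Theorem 1.** *For every network $G$ of maximum in-degree $d$ and every $\delta\in(0,1)$, there is a single-pass algorithm using $O((n-d)k^d\log(mnk/\delta))$ bits that always accepts if $\mathcal E_p(G)=0$, and otherwise rejects with probability at least $1-\delta$.*

The algorithm does not need to know $m$.

1. Fix a prime $q\in[nk/\delta,\,2nk/\delta]$ and draw $r_1,\ldots,r_n\in\mathbb F_q$ independently and uniformly. For $y\in[k]^{i-1}$ and $a\in[k]$, define the fingerprints
$$u_i(y)=r_1^{y_1}\cdots r_{i-1}^{y_{i-1}} \bmod q,\qquad v_i(a)=r_i^{a}\bmod q,$$
regarded as integers in $\{0,\ldots,q-1\}$.
2. For each $i$ and each value $c$ of $\mathrm{Pa}(X_i)$, maintain four integer sums over the stream elements $x$ with $x_{\mathrm{Pa}(X_i)}=c$:
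$$t_0=\sum 1,\qquad t_1=\sum u_i(x_{<i})\,v_i(x_i),\qquad t_2=\sum u_i(x_{<i}),\qquad t_3=\sum v_i(x_i).$$
3. Accept iff $t_0t_1=t_2t_3$ for every pair $(i,c)$.

*Proof.* Fix $(i,c)$. Let $f(y,a)$ count the stream elements with $x_{\mathrm{Pa}(X_i)}=c$, $x_{<i}=y$ and $x_i=a$, and put

$$\Delta(y,a)=t_0\,f(y,a)-\Big(\sum_{a'}f(y,a')\Big)\Big(\sum_{y'}f(y',a)\Big).$$

Then $\Delta$ is identically zero iff either $c$ never occurs or $X_i$ and $X_{<i}$ are independent given $\mathrm{Pa}(X_i)=c$. Expanding the sums gives

$$t_0t_1-t_2t_3=\sum_{y,a}\Delta(y,a)\,u_i(y)\,v_i(a). \tag{2}$$

If $\mathcal E_p(G)=0$, then every $\Delta$ is zero by Lemma 1, and the algorithm accepts.

Otherwise, fix one pair $(i,c)$ whose $\Delta$ is nonzero, and let $\gamma$ be the greatest common divisor of the entries of $\Delta$. The polynomial

$$F(Z_1,\ldots,Z_i)=\sum_{y,a}\frac{\Delta(y,a)}{\gamma}\,Z_1^{y_1}\cdots Z_{i-1}^{y_{i-1}}Z_i^{a}$$

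has degree at most $nk$. Its monomials are distinct and its coefficients have no common factor, so it is nonzero modulo $q$. By (2), acceptance forces $F(r_1,\ldots,r_i)\equiv0 \pmod q$. This has probability at most $nk/q\le\delta$.

For the space, $X_i$ has at most $\min(i-1,d)$ parents, so the number of pairs $(i,c)$ is at most
$$(1+k+\cdots+k^{d-1})+(n-d)k^d\le 2(n-d)k^d.$$
We store four counters per pair and one $r_i$ per node, and each of these integers is at most $mq^2$. ∎

## 3 Lower Bounds for Testing $\mathcal E_p(G)=0$

In the disjointness problem, Alice holds $A\subseteq U$ and Bob holds $B\subseteq U$. *Any randomized protocol that decides whether $A\cap B=\emptyset$, with success probability at least $2/3$ on every input, communicates $\Omega(|U|)$ bits* [5, 11]. We may assume that both sets are nonempty, since two bits suffice to check this.

Suppose that each player turns his or her set into tuples, and that the combined stream has $\mathcal E_p(G)=0$ iff $A\cap B=\emptyset$. The players can run a constant-pass algorithm on this stream by exchanging its memory a constant number of times, as in [1]. Hence any such algorithm uses $\Omega(|U|)$ bits.

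**Theorem 2.** *For all $k\ge3$, $d\ge1$ and $n\ge d+2$, there is a network $G$ with $n$ nodes, range $[k]$ and maximum in-degree $d$ for which deciding $\mathcal E_p(G)=0$ with probability at least $2/3$ in a constant number of passes takes $\Omega((n-d)k^d)$ bits. This holds already for streams of length at most $nk^d$.*

*Proof.* Write $W$ for the first $d-1$ variables and $Y_1,\ldots,Y_\ell$ for the others, where $\ell=n-d+1$. The network is the path $Y_1\to\cdots\to Y_\ell$, together with an edge from each variable in $W$ to every later variable. Rename the values $1$ and $2$ as $\mathsf L$ and $\mathsf R$, and let

$$U=[k]^{d-1}\times\{1,\ldots,\lfloor \ell/3\rfloor\}\times\{3,\ldots,k\}.$$

Then $(n-d)k^d/15\le|U|\le nk^d/3$. For each element $(w,j,z)$ of his or her set, a player generates one tuple, where exponents denote repetition:

$$\begin{array}{rccccccc}
\text{Alice:}& w&\mathsf L^{3j-3}& z& z&\mathsf R&\mathsf R^{\ell-3j}\\
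\text{Bob:}& w&\mathsf L^{3j-3}&\mathsf L& z& z&\mathsf R^{\ell-3j}
\end{array}$$

Observe that

$$\text{a tuple with } W=w \text{ and } Y_s=z\ge3 \text{ can come only from the element }(w,\lceil s/3\rceil,z). \tag{3}$$

Suppose $(w,j,z)\in A\cap B$. Condition on the parents of $Y_{3j}$ being $W=w$ and $Y_{3j-1}=z$. By (3), exactly the two displayed tuples remain. They differ both in $Y_{3j-2}$ and in $Y_{3j}$, so these variables are dependent. By Lemma 1, $\mathcal E_p(G)\ne0$.

Now suppose $A\cap B=\emptyset$. The condition of Lemma 1 is trivial for $Y_1$ and the variables in $W$, because all their predecessors are parents. For $Y_{s+1}$, condition on any values of its parents $W$ and $Y_s$ that occur.

- If $Y_s=\mathsf L$, then $Y_1=\cdots=Y_s=\mathsf L$, so the predecessors of $Y_{s+1}$ are constant.
- If $Y_s=\mathsf R$, then $Y_{s+1}=\mathsf R$ is constant.
- Otherwise only one tuple remains, by (3) and disjointness.

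A constant is independent of everything, so $\mathcal E_p(G)=0$ by Lemma 1. ∎

Theorems 1 and 2 complete the proof of the theorem of [9]. The same construction also works for binary variables, if pairs of symbols serve as the padding.

**Proposition 1.** *Theorem 2 also holds for $k=2$, provided that $d\ge2$.*

*Proof.* Let $W$ be the first $d-2$ variables and $Y_1,\ldots,Y_\ell$ the others, where $\ell=n-d+2$. Each variable in $W$ is a parent of every later variable, and each $Y_s$ is a parent of $Y_{s+1}$ and $Y_{s+2}$ when these exist. Let $U=[2]^{d-2}\times\{1,\ldots,\lfloor(\ell+1)/5\rfloor\}$, so that $|U|=\Omega((n-d)2^d)$ and $2|U|\le n2^d$. The element $(w,j)$ generates

$$\begin{array}{rccccccc}
\text{Alice:}& w&\mathsf L^{5j-5}&\mathsf R&\mathsf L&\mathsf R&\mathsf R&\mathsf R^{\ell-5j+1}\\
\text{Bob:}& w&\mathsf L^{5j-5}&\mathsf L&\mathsf L&\mathsf R&\mathsf L&\mathsf R^{\ell-5j+1}
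\end{array}$$

In these tuples, $Y_s\ne Y_{s+1}$ only if $5j-5\le s\le5j-1$. Hence, for fixed $w$ and $s$, all tuples with $W=w$ and $Y_s\ne Y_{s+1}$ come from a single element of $U$.

If $(w,j)\in A\cap B$, conditioning on $W=w$ and $Y_{5j-3}Y_{5j-2}=\mathsf{LR}$ leaves exactly the two displayed tuples. They differ both in $Y_{5j-4}$ and in $Y_{5j-1}$, so the condition of Lemma 1 fails at $Y_{5j-1}$.

If $A\cap B=\emptyset$, the condition is trivial for the variables up to $Y_2$. For $Y_{s+2}$, condition on its parents. If $Y_sY_{s+1}=\mathsf{LL}$, its predecessors are constant. If $Y_sY_{s+1}=\mathsf{RR}$, then $Y_{s+2}=\mathsf R$. Otherwise only one tuple remains. Hence $\mathcal E_p(G)=0$. ∎
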